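\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb, amsthm, amsmath, natbib, hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dgm}{\mathrm{Dgm}}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\begin{document}

\title{Optimal H\"older Embeddings of Persistence Diagrams into Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every map from persistence diagrams into a Hilbert space distorts the bottleneck distance. We determine the least possible distortion near every finite diagram and at every scale, up to universal constants. It is the square root of an explicit effective dimension, and at each scale one stable feature map attains it for all diagrams at once. From this we obtain the optimal H\"older exponent for the inverse of a stable feature map. It is $(d+1)/(2d+1)$ for diagrams of Lipschitz functions on a $d$-dimensional cube, and $(d+2)/(2d+2)$ for \v{C}ech diagrams of point clouds of any size in such a cube, $d\geq2$. Both exceed $1/2$ in every dimension. We also find the order of the Euclidean distortion of the diagrams with at most $n\geq L$ points that arise from filtrations with $L$ steps.
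\end{abstract}

\maketitle

\section{Introduction}

A kernel method sees a persistence diagram only through its image under a feature map into a Hilbert space. The feature map should be stable, meaning Lipschitz for the bottleneck distance, and it should keep distant diagrams apart. \citet[Theorem 21]{BW} proved that these demands are incompatible on the whole space of diagrams, which has no coarse embedding into a Hilbert space. They explain this by an analogy: the bottleneck distance resembles the norm of $\ell^\infty_N$, whose Euclidean distortion grows with $N$. Their examples have more and more long bars spread over larger and larger regions. This leaves open what plays the role of $N$ for a given diagram, and how much has to be lost on diagrams that come from bounded, finite-dimensional data.

We answer both questions. Divide the plane into squares of side $\eps$, and give a square containing $m\geq1$ points of a diagram $D$ the weight $4^{\log^*m}$, where $\log^*$ is the iterated logarithm. Call the total weight $\dim_\eps(D)$. We show that a $1$-Lipschitz feature map can keep $\eps$-separated diagrams near $D$ at a distance of order
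\[
\frac{\eps}{\sqrt{\dim_\eps(D)}},
\]
and no more. One map, defined on all diagrams, achieves this for every $D$ (Theorem~\ref{thm:upper}). The matching obstruction holds near every finite $D$ and has a version for arbitrary maps, continuous or not (Theorem~\ref{thm:lower}). Thus the distortion is governed by the number of occupied squares, and the number of points hardly matters.

For diagrams of data the conclusion is positive. There is a single $1$-Lipschitz feature map $\Phi$ (Corollary~\ref{cor:Phi}) which satisfies
\[
w_\infty(D,E)\leq C\,\|\Phi(D)-\Phi(E)\|^{\theta}
\]
on diagrams of $1$-Lipschitz functions on $[0,1]^d$ for every $\theta<\frac{d+1}{2d+1}$, and on \v{C}ech diagrams of finite subsets of $[0,1]^d$, $d\geq2$, for every $\theta<\frac{d+2}{2d+2}$. Here $C$ depends only on $d$ and $\theta$. No feature map improves either threshold (Theorems~\ref{thm:functions} and~\ref{thm:clouds}). Every exponent below $1/2$ is available far more generally (Corollary~\ref{cor:window} and Remark~\ref{rem:half}), and under a polynomial bound on the number of bars we characterize all attainable lower bounds (Proposition~\ref{prop:dini}). Finally, for filtrations indexed by $\{0,\dots,L\}$, such as those of grayscale images, the diagrams with at most $n\geq L$ points have bi-Lipschitz distortion of order $\min\{L,(2^{\log^*(n/L)}L)^{1/2}\}$ (Theorem~\ref{thm:grid}).

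Our feature map perturbs a histogram of the diagram by a random flow on a grid and takes the square root of the resulting distribution. The capacity of an edge is a randomly chosen count of the points near it. These capacities are large enough to hide a small motion of the diagram. They are also small enough that Hall's theorem produces a short matching whenever the distributions of two diagrams overlap. We have not optimized constants, and we do not address efficient evaluation of the kernel.

\subsection{Related work}

\citet{MV21} also proved the nonembedding theorem, and showed that diagrams with at most $n$ points do embed coarsely. \citet{BG} made this embedding bi-Lipschitz. \citet{MV24} and \citet{MMV} gave explicit maps, with lower bounds that are exponentially small in $n$. \citet{CCO} obtained bounds polynomial in $n$ for the $1$-Wasserstein distance, and \citet{CB} studied obstructions to bi-Lipschitz embeddings. A function on $[0,1]^d$ can have about $\eps^{-d}$ bars of length $\eps$, so a distortion bound that is a power of $n$ leads to H\"older exponents that tend to $0$ with $d$. Related questions for Wasserstein spaces of probability measures are studied by \citet{LM}.

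The factor involving $\log^*$ comes from differential privacy. \citet{CLNSS} showed that the optimal error of private quasi-concave optimization over $m$ ordered values is $2^{\log^*m}$ up to lower order factors, building on \citet{BNS} and \citet{BNSV}. Lemmas~\ref{lem:selector} and~\ref{lem:segment} adapt the recursive algorithms and hard instances of those papers to Hilbert spaces. The second is also a finite form of the concentration on interlacing graphs found by \citet{Kalton}. These lemmas concern a single square. Our contribution is the interaction between squares, which determines the dependence on the scale.

Kernels built from square roots of distributions appear in \citet{JKH}, and noise calibrated to the input appears in \citet{NRS}. Lemma~\ref{lem:cube} is a variant of the metric cotype inequality of \citet{MN}, and we use it in the spirit of the direct sum theorem of \citet{AJP}. A square summability condition like that in Proposition~\ref{prop:dini} was found for groups by \citet{Tessera}.

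\section{Background}

We write $A\lesssim B$ if $A\leq CB$ for a universal constant $C$, and $A\asymp B$ if also $B\lesssim A$. Subscripts list parameters on which constants may depend. The letter $\HH$ denotes a real Hilbert space, and $x_+=\max(x,0)$.

\subsection{Persistence diagrams and matchings}

Distances in the plane are measured in the $\ell^\infty$ norm. The \emph{height} of $(x,y)$ is $(y-x)/2$, its signed distance to the diagonal.

\begin{definition}
A \emph{persistence diagram} is a countable multiset of points whose heights are positive and bounded. The \emph{bottleneck distance} $w_\infty(D,E)$ is the infimum of the $\delta$ for which some partial matching of $D$ and $E$ pairs only points at distance at most $\delta$ and leaves unmatched only points of height at most $\delta$. We say that such a matching has \emph{cost} at most $\delta$. Identifying diagrams at distance zero gives the metric space $\Dgm_\infty$.
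\end{definition}

Lipschitz maps respect this identification, so we work with the multisets themselves. We write $D(B)$ for the number of points of $D$ in $B\subseteq\R^2$, and $D_{\geq t}$ for the points of $D$ of height at least $t$.

The diagrams of a function are those of its sublevel set filtration, with coefficients in a field and with infinite bars discarded. The \emph{\v{C}ech diagrams} of a finite set $X\subset\R^d$ are those of the Euclidean distance to $X$.

\begin{theorem}[\citealt{CEH,CSGO}]\label{thm:stability}
In each degree, the diagrams of continuous functions $f$ and $g$ on a finite polyhedron are at distance at most $\|f-g\|_\infty$. The \v{C}ech diagrams of two finite sets are at distance at most their Hausdorff distance.
\end{theorem}

Following \citet{CEHM}, we will use this to count points. If $g$ is piecewise linear on a triangulation with $M$ simplices and $\|f-g\|_\infty<t$, then each diagram of $f$ has at most $M$ points of height at least $t$.

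\begin{theorem}[\citealt{Hall,MD}]\label{thm:hall}
Let $X$ and $Y$ be sets of vertices on opposite sides of a finite bipartite graph. If every subset $A$ of $X$ or of $Y$ has at least $|A|$ neighbors, then some matching covers $X\cup Y$.
\end{theorem}

\subsection{Kernels and the Hellinger distance}

The \emph{Hellinger distance} between probability measures $P,P'$ is $H(P,P')=\|\sqrt{dP/d\nu}-\sqrt{dP'/d\nu}\|_{L^2(\nu)}$, where $\nu$ is any measure dominating both. We need the following standard facts; see \citet{LeCam}.
\begin{enumerate}
\item[(H1)] The kernel $1-H^2/2$ is positive definite. Its feature map $P\mapsto\sqrt P$ takes values in the unit sphere, is isometric for $H$, and sends mutually singular measures to orthogonal vectors.
\item[(H2)] Applying the same Markov kernel to both measures does not increase $H$.
\item[(H3)] $H^2(\bigotimes P_i,\bigotimes P_i')\leq\sum H^2(P_i,P_i')$.
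\item[(H4)] If two joint distributions have the same discrete first marginal, then $H^2$ is the average of $H^2$ over the conditional distributions.
\end{enumerate}

\subsection{Distortion and related notions}

\begin{definition}
For a set $\mathcal D$ of diagrams and a map $f:\mathcal D\to\HH$, put
\[
\rho_-^f(t)=\inf_{w_\infty(D,E)\geq t}\|f(D)-f(E)\|,\qquad
\rho_+^f(t)=\sup_{w_\infty(D,E)\leq t}\|f(D)-f(E)\|.
\]
The \emph{optimal separation} $\rho(\mathcal D,\eps)$ is the supremum of $\rho_-^f(\eps)$ over $1$-Lipschitz maps $f$. The \emph{Euclidean distortion} $c_2(\mathcal D)$ is the infimum of the Lipschitz constants of maps $f$ that decrease no distance.
\end{definition}

\begin{definition}
The \emph{H\"older exponent} of a bounded set $\mathcal D$ is the supremum of the ratios $b/a$, where $a\geq b>0$, for which there are $f:\mathcal D\to\HH$ and $c,C>0$ with
\[
c\,w_\infty(D,E)^a\leq\|f(D)-f(E)\|\leq C\,w_\infty(D,E)^b\qquad(D,E\in\mathcal D).
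\]
\end{definition}

When $b=1$, this says that $f$ is stable and its inverse is H\"older continuous with exponent $1/a$.

\subsection{Effective dimension}

Let $\tow(0)=1$ and $\tow(t+1)=2^{\tow(t)}$, and let $\log^*x$ be the least $t\geq0$ with $x\leq\tow(t)$. Put $\omega(0)=0$ and $\omega(x)=4^{\log^*x}$ for $x\geq1$. For $x,y\geq1$ and $\theta>0$ we have
\begin{equation}\label{eq:omega}
\omega(x)\leq16x,\qquad\omega(x)\lesssim_\theta x^\theta,\qquad\omega(xy)\leq4\max\{\omega(x),\omega(y)\}.
\end{equation}
The last inequality holds because $\tow(t)^2\leq\tow(t+1)$.

\begin{definition}
An \emph{$\eps$-square} is a set $[i\eps,(i+1)\eps)\times[j\eps,(j+1)\eps)$ with $i,j\in\Z$. The \emph{effective dimension} of a finite diagram $D$ at scale $\eps$ is
\[
\dim_\eps(D)=\sum_Q\omega(D(Q)),
\]
where $Q$ ranges over the $\eps$-squares. For infinite $D$ we set $\dim_\eps(D)=\infty$.
\end{definition}

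\begin{lemma}\label{lem:dim}
\leavevmode
\begin{enumerate}
\item Let $(A_i)$ and $(B_j)$ be families of subsets of a finite set. If the $B_j$ cover the set and each meets at most $k$ of the $A_i$, then $\sum\omega(|A_i|)\leq64k\sum\omega(|B_j|)$.
\item If $D$ has at most $n$ points and meets at most $N$ $\eps$-squares, then $\dim_\eps(D)\lesssim\min\{n,N\omega(\lceil n/N\rceil)\}$.
\item Let $s,A,B>0$, and let $D$ be a finite diagram partitioned into parts $D_t$, $t\in2^\Z$. If $D_t$ has at most $At^{-s}$ points and meets at most $Bt$ $\eps$-squares, then $\dim_\eps(D)\lesssim_sA^{1/(s+1)}B^{s/(s+1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $m_1,\dots,m_r$ are positive integers with maximum $M$, then \eqref{eq:omega} gives
\[
\omega(m_1+\dots+m_r)\leq4\max\{16r,\omega(M)\}\leq64\sum_i\omega(m_i).
\]
Apply this to the sets $B_j$ that meet $A_i$ and sum over $i$ to obtain (1). It also gives $\omega(m)\leq64\lceil m/a\rceil\omega(a)$ for $a=\lceil n/N\rceil$. Since $\sum_Q\lceil D(Q)/a\rceil\leq2N$ and $\omega(m)\leq16m$, we obtain (2).

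For (3), let $t_0=(A/B)^{1/(s+1)}$. For $0<\theta\leq1$, \eqref{eq:omega} and H\"older's inequality give
\[
\dim_\eps(D_t)\lesssim_\theta(Bt)^{1-\theta}(At^{-s})^\theta=Bt_0\,(t/t_0)^{1-\theta(s+1)}.
\]
Take $\theta=1$ for $t\geq t_0$ and $\theta=1/(2s+2)$ for $t<t_0$. Both series are geometric, so $\dim_\eps(D)\leq64\sum_t\dim_\eps(D_t)\lesssim_sBt_0$.
\end{proof}

By (1), $\dim_\eps(D)$ changes by a bounded factor when $\eps$ changes by a bounded factor, or when the points of $D$ move by a bounded multiple of $\eps$.

\section{A stable feature map for diagrams with bottleneck distance}

In this section we construct the feature maps of Theorem~\ref{thm:upper}. We first need a stable way to choose the capacity of an edge.

Let $\mathcal P_m$ be the set of probability measures on $\{0,\dots,m\}$, with the Kolmogorov distance $d_K(\lambda,\lambda')=\max_y|\lambda[0,y]-\lambda'[0,y]|$. The mass of an interval is a $2$-Lipschitz function of $\lambda$. A \emph{selector} is a map that assigns to each $\lambda$ a nonnegative unit vector in $\ell^2(\Z)$ supported in $[\min\supp\lambda,\max\supp\lambda]$.

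\begin{lemma}\label{lem:selector}
There is a selector $\sigma$ on $\bigcup_m\mathcal P_m$ whose restriction to $\mathcal P_m$ has Lipschitz constant $\lesssim\sqrt{\omega(m)}$ for every $m$.
\end{lemma}

\begin{proof}
For $\beta>0$, the map $v\mapsto v/\max(\|v\|,\beta)$ is $\beta^{-1}$-Lipschitz, being the projection of $v/\beta$ to the unit ball. Hence the selector $\sigma_0(\lambda)=\lambda/\|\lambda\|_2$ is $2(m+1)$-Lipschitz on $\mathcal P_m$.

Given a unit vector $u=(u_s)$ and vectors $\chi_s$ of norm at most $1$, define $(u*\chi)_y=(\sum_su_s^2\chi_{s,y}^2)^{1/2}$. This is a unit vector if $\|\chi_s\|=1$ whenever $u_s\neq0$. The triangle inequality gives
\begin{equation}\label{eq:mix}
\|u*\chi-u'*\chi'\|\leq\|u-u'\|+\max_{s:\,u_s\neq0}\|\chi_s-\chi_s'\|.
\end{equation}

We construct $\Lambda_t$-Lipschitz selectors $\sigma_t$ on $\mathcal P_{\tow(t)}$ by induction, starting from $\sigma_0$ and $\Lambda_0=4$. Let $k=\tow(t)$, $\alpha=2^{-2-t/2}$ and $\lambda\in\mathcal P_{2^k}$. For $s\in\{0,\dots,k\}$, let $q(s)$ be the largest mass of a closed interval of length $2^s$. Let $\tilde\lambda\in\mathcal P_k$ have the distribution function
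\[
s\mapsto\min\{1,(q(s)-\alpha)_+/(1-2\alpha)\}.
\]
The map $\lambda\mapsto\tilde\lambda$ is $2/(1-2\alpha)$-Lipschitz.

Fix $s$ and let $g=\lceil2^{s-1}\rceil$. For $y\in g\Z$ put
\[
v_y=\big(\min\{\lambda(-\infty,y],\ \lambda[y,\infty),\ \lambda[y-3g,y+3g]\}-\alpha/4\big)_+,
\]
put $v_y=0$ for other $y$, and let $\chi_s=v/\max(\|v\|,\alpha/4)$. This vector is supported in $[\min\supp\lambda,\max\supp\lambda]$. Each $v_y$ is $2$-Lipschitz in $\lambda$, and at most $28/\alpha$ of them are nonzero. So $\chi_s$ has Lipschitz constant at most $(8/\alpha)\sqrt{56/\alpha}\leq60\alpha^{-3/2}$.

We claim that $\|\chi_s\|=1$ if $\sigma_t(\tilde\lambda)_s\neq0$. For such $s$ we have $q(s)>\alpha$, and either $s=0$ or $q(s-1)<1-\alpha$. Let $l$ be the least integer with $\lambda(-\infty,l]\geq\alpha/2$ and let $r$ be the greatest with $\lambda[r,\infty)\geq\alpha/2$. Then $\lambda[l,r]>1-\alpha$. Hence an interval $I$ of length $2^s$ and mass $q(s)$ shares an integer $z$ with $[l,r]$. If $s=0$, take $y=z$. Otherwise $r-l>g$, and we take $y\in g\Z\cap[l,r]$ with $|y-z|\leq g$. In both cases $I\subseteq[y-3g,y+3g]$, so $v_y\geq\alpha/4$, which proves the claim.

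Thus $\sigma_{t+1}(\lambda)=\sigma_t(\tilde\lambda)*\chi$ is a selector, and by \eqref{eq:mix} we may take
\[
\Lambda_{t+1}=\frac{2\Lambda_t}{1-2^{-1-t/2}}+480\cdot2^{3t/4}.
\]
Since $\prod_t(1-2^{-1-t/2})>0$ and $\sum_t2^{-t/4}<\infty$, it follows that $\Lambda_t\lesssim2^t$.

It remains to combine the $\sigma_t$. If $\lambda$ has distribution function $F$, let $\lambda^-$ and $\lambda^+$ have distribution functions $\min(2F,1)$ and $(2F-1)_+$. Their supports lie in $\supp\lambda$, and $\max\supp\lambda^-\leq\min\supp\lambda^+$. Let $u$ be $\sigma_0$ applied to the image of $\lambda^+$ under $\log^*$. Let $\chi_t$ be $\sigma_t$ applied to the image of $\lambda^-$ under $y\mapsto\min(y,\tow(t))$. If $u_t\neq0$, this last map fixes $\supp\lambda^-$, so $\sigma(\lambda)=u*\chi$ is a selector. Taking images under monotone maps does not increase $d_K$. By \eqref{eq:mix}, the Lipschitz constant of $\sigma$ on $\mathcal P_m$, $m\geq1$, is at most $4(\log^*m+1)+2\Lambda_{\log^*m}\lesssim2^{\log^*m}$. The set $\mathcal P_0$ is a single point.
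\end{proof}

The next proposition is the main step. We work at unit scale. Let $\mathcal F$ be the set of diagrams $D$ for which $D_{\geq2}$ is finite, and put $\kappa(D)=(1+\dim_1(D_{\geq2}))^{1/2}$.

\begin{proposition}\label{prop:flow}
There are probability measures $P_D$, $D\in\mathcal F$, on a common space such that for all $D,E\in\mathcal F$,
\begin{enumerate}
\item $H(P_D,P_E)\lesssim\kappa(D)\,w_\infty(D,E)$, and
\item $P_D$ and $P_E$ are mutually singular if $w_\infty(D,E)>900$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $V$ be the set of points of $\Z^2$ of height at least $7$. Let $\mathcal E$ be the set of edges of the grid $\Z^2$ with an endpoint in $V$, directed up or to the right. For $e\in\mathcal E$ from $v$ to $v'$, let $\partial e\in\R^V$ be the restriction of $\mathbf 1_{v'}-\mathbf 1_v$ to $V$. Let $B_e(\tau)$ be the closed ball of radius $\tau$ about the midpoint $\hat e$ of $e$. All points of $B_e(4)$ have height greater than $2$.

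The functions $\beta_v(p)=(1-|p_1-v_1|)_+(1-|p_2-v_2|)_+$, $v\in\Z^2$, form a partition of unity. Put $\beta(p)=(\beta_v(p))_{v\in V}$, which vanishes at heights up to $6$, and define the histogram $h(D)=\sum_{p\in D}\beta(p)$.

Let $\lambda_e(D)$ be the distribution of $D(B_e(\tau))$ for $\tau$ uniform in $[2,3]$. Choose independent capacities $c_e$, where $c_e=y$ with probability $\sigma(\lambda_e(D))_y^2$. Then
\begin{equation}\label{eq:cap}
D(B_e(2))\leq c_e\leq D(B_e(3)),
\end{equation}
so only finitely many are nonzero. Independently, choose $U_e\in[-1,1]$ with density $\cos^2(\pi u/2)$. Define $P_D$ to be the distribution of
\begin{equation}\label{eq:output}
\Big((c_e)_{e\in\mathcal E},\ h(D)+\sum_ec_eU_e\,\partial e\Big).
\end{equation}

We prove (1). Since $H\leq\sqrt2$, it suffices to show that $H(P_D,P_E)\lesssim\kappa(D)\delta$ when $D$ and $E$ have a matching of cost at most $\delta\leq1$. Unmatched points contribute to neither histogram and lie in no $B_e(4)$. Move each matched $p\in D$ to its partner $q$, first horizontally and then vertically. In a unit square, each partial derivative of $\beta$ is a convex combination of the vectors $\partial e$ for the two sides in that direction, where sides outside $\mathcal E$ contribute zero. Therefore $\beta(q)-\beta(p)$ is a combination of the $\partial e$ with $p\in B_e(2)$, with coefficients at most $\delta$ in absolute value. Summing over $p$ gives
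\[
h(E)-h(D)=\sum_ef_e\,\partial e,\qquad|f_e|\leq\delta\,D(B_e(2)).
\]

Let $P'$ be the distribution of \eqref{eq:output} with the capacities of $D$ but with $h(E)$ in place of $h(D)$. Given the capacities, passing from $P_D$ to $P'$ amounts to replacing $U_e$ by $U_e+f_e/c_e$ on the edges with $f_e\neq0$. By \eqref{eq:cap}, $|f_e/c_e|\leq\delta$. The square root of the density of $U_e$ is absolutely continuous on $\R$, and its derivative has $L^2$ norm $\pi/2$. So (H2)--(H4) give
\[
H^2(P_D,P')\leq(\pi\delta/2)^2\,\#\{e:D(B_e(2))>0\}.
\]
Next, for $\tau\in[2,3]$ we have $D(B_e(\tau))\leq E(B_e(\tau+\delta))$, and likewise with $D$ and $E$ exchanged. Hence $d_K(\lambda_e(D),\lambda_e(E))\leq\delta$, and both measures lie in $\mathcal P_{D(B_e(4))}$. The measures $P'$ and $P_E$ arise from the two distributions of capacities by the same Markov kernel. By (H2), (H3) and Lemma~\ref{lem:selector},
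\[
H^2(P',P_E)\lesssim\delta^2\sum_e\omega\big(D(B_e(4))\big).
\]
A unit square meets boundedly many $B_e(4)$. By Lemma~\ref{lem:dim}(1), both estimates are $\lesssim\delta^2\kappa(D)^2$, and (1) follows.

We prove (2). The measure $P_D$ is carried by the compact set of values of \eqref{eq:output} allowed by \eqref{eq:cap} and $|U_e|\leq1$. If $P_D$ and $P_E$ are not mutually singular, their carriers meet. So there are numbers $c_e$ and $f_e$ with
\[
h(D)-h(E)=\sum_ef_e\,\partial e,\qquad|f_e|\leq2c_e,\qquad c_e\leq\min\{D(B_e(3)),E(B_e(3))\}.
\]
Let $A$ be a nonempty submultiset of $D$ whose points have height greater than $900$. Let $A'$ consist of the points of $E$ within distance $810$ of $A$. We will show that $|A|\leq|A'|$.

Define $u(p)=\min\{1,(804-\operatorname{dist}(p,A))_+/800\}$. This function vanishes on $\Z^2\setminus V$, so its bilinear interpolant is $\tilde u(p)=\sum_{v\in V}u(v)\beta_v(p)$. We have $0\leq\tilde u\leq1$ and $|\tilde u-u|\leq1/800$. Also $\tilde u=1$ on $A$ and $\tilde u=0$ on $E\setminus A'$. Let $\mathcal E'$ be the set of edges at whose endpoints $u$ takes different values. Pairing $h(D)-h(E)$ with $u$ gives
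\[
\sum_{p\in D}\tilde u(p)-\sum_{q\in A'}\tilde u(q)\leq\frac1{400}\sum_{e\in\mathcal E'}c_e.
\]
For $e\in\mathcal E'$, the ball $B_e(3)$ misses $A$ and lies within distance $810$ of $A$. If $u(\hat e)\geq1/2$, then $\tilde u\geq1/4$ on $B_e(3)$, and we bound $c_e$ using $D$. Otherwise $1-\tilde u\geq1/4$ on $B_e(3)$, and we bound $c_e$ using $E$. In either case,
\[
c_e\leq4\sum_{p\in(D\setminus A)\cap B_e(3)}\tilde u(p)+4\sum_{q\in A'\cap B_e(3)}(1-\tilde u(q)).
\]
A point lies in at most $98$ of the balls $B_e(3)$, and $4\cdot98<400$. Therefore
\[
\sum_{p\in D}\tilde u(p)-\sum_{q\in A'}\tilde u(q)\leq\sum_{p\in D\setminus A}\tilde u(p)+\sum_{q\in A'}(1-\tilde u(q)),
\]
which simplifies to $|A|\leq|A'|$.

The same holds with $D$ and $E$ exchanged. Apply Theorem~\ref{thm:hall} to the graph joining points of $D_{\geq2}$ and $E_{\geq2}$ at distance at most $810$. We obtain a matching that covers all points of height greater than $900$ in both diagrams. Hence $w_\infty(D,E)\leq900$.
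\end{proof}

\begin{theorem}\label{thm:upper}
For every $\eps>0$ there is a $1$-Lipschitz map $\varphi_\eps:\Dgm_\infty\to\HH$ such that
\[
\|\varphi_\eps(D)-\varphi_\eps(E)\|\gtrsim\frac{\eps}{\sqrt{1+\dim_\eps(D_{\geq\eps/1000})}}\qquad\text{whenever }w_\infty(D,E)\geq\eps.
\]
\end{theorem}

\begin{proof}
With the convention $1/\infty=0$, define
\[
a(D)=\inf_E\big(\kappa(E)^{-1}+w_\infty(D,E)\big).
\]
Then $a$ is $1$-Lipschitz and $a\leq1/\kappa$. If $w_\infty(D,E)<1$, then $E_{\geq2}$ is obtained from part of $D_{\geq1}$ by moving points at most $1$, so $\dim_1(E_{\geq2})\lesssim\dim_1(D_{\geq1})$. It follows that $a(D)\gtrsim(1+\dim_1(D_{\geq1}))^{-1/2}$.

Let $\varphi(D)=a(D)\sqrt{P_D}$ for $D\in\mathcal F$ and $\varphi(D)=0$ otherwise. In both cases $\|\varphi(D)\|=a(D)$. For $D,E\in\mathcal F$, Proposition~\ref{prop:flow} gives
\[
\|\varphi(D)-\varphi(E)\|\leq a(D)H(P_D,P_E)+|a(D)-a(E)|\leq C\,w_\infty(D,E)
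\]
with a universal $C\geq1$. If either diagram is outside $\mathcal F$, the left side equals $|a(D)-a(E)|$, and the bound still holds. If $w_\infty(D,E)>900$, then $\varphi(D)\perp\varphi(E)$, so $\|\varphi(D)-\varphi(E)\|\geq a(D)$. Now let $r=\eps/1000$ and $\varphi_\eps(D)=(r/C)\varphi(D/r)$, and use $\dim_r\lesssim\dim_\eps$.
\end{proof}

\begin{corollary}\label{cor:Phi}
There is a $1$-Lipschitz map $\Phi:\Dgm_\infty\to\HH$ such that, whenever $w=w_\infty(D,E)>0$,
\[
\|\Phi(D)-\Phi(E)\|\gtrsim\frac{w}{(1+|\log w|)\sqrt{1+\dim_w(D_{\geq w/2000})}}.
\]
\end{corollary}

\begin{proof}
Let $\Phi$ be the orthogonal sum over $j\in\Z$ of $(\varphi_{2^j}-\varphi_{2^j}(\emptyset))/(2+2|j|)$. The squares of the weights sum to less than $1$. For the lower bound, use the summand with $2^j\leq w<2^{j+1}$.
\end{proof}

\section{Optimality of the feature map}

We now show that Theorem~\ref{thm:upper} cannot be improved near any finite diagram. The proof treats many points on one segment, and then many segments. For $m\geq1$, put $K(m)=2^{(\log^*m-4)_+}$, so that $\sqrt{\omega(m)}/16\leq K(m)\leq\sqrt{\omega(m)}$.

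\begin{lemma}\label{lem:segment}
There is a universal $c_0>0$ with the following property. For all integers $m,k\geq1$ there is a random pair $x,y\in\{0,\dots,k\}^m$ with $\|x-y\|_\infty\leq\lceil k/K(m)\rceil$ such that every $f:\{0,\dots,k\}^m\to\HH$ satisfies
\[
\EE\|f(x)-f(y)\|^2\geq c_0^2\min\|f(x')-f(y')\|^2.
\]
The minimum is over nondecreasing sequences $x',y'$ with $\|x'-y'\|_\infty=k$.
\end{lemma}

\begin{proof}
Let $M_t=2^{t+1}$ and $\Omega_0=\{1,2\}$. Let $\Omega_{t+1}=\{1,\dots,M_{t+1}\}^{\Omega_t}$, ordered lexicographically. Let $\mathcal A_t$ be the set of multisets of size $2^t$ in $\Omega_t$. For $a,b\in\mathcal A_t$, write $a<b$ if $\max a<\min b$. Say that $a$ and $b$ \emph{interlace} if their counts in every initial segment of $\Omega_t$ differ by at most $1$. The same is then true for final segments.

For $f:\mathcal A_t\to\HH$, let $V_t(f)$ be the least variance of $f$ under the uniform measure on a chain $a^1<\dots<a^{M_t}$. Put $\theta_t=M_t^{-1}\sum_{j=1}^{M_t}(1-1/j)$. We construct random interlacing pairs $a_t,b_t\in\mathcal A_t$ such that every $f$ satisfies
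\begin{equation}\label{eq:induction}
\EE\|f(a_t)-f(b_t)\|^2\geq4\theta_0\cdots\theta_{t-1}V_t(f).
\end{equation}
For $t=0$, take $a_0=\{1\}$ and $b_0=\{2\}$.

For $z\in\Omega_{t+1}$ and $s\in\Omega_t$, let $l_s(z)$ and $r_s(z)$ be the least and greatest elements of $\Omega_{t+1}$ that agree with $z$ in all positions up to and including $s$. For $a\in\mathcal A_t$, let $T(z,a)\in\mathcal A_{t+1}$ consist of $l_s(z)$ and $r_s(z)$ for $s\in a$. As $s$ increases, $l_s(z)$ increases to $z$ and $r_s(z)$ decreases to $z$. So an initial segment of $\Omega_{t+1}$ contains either none of the $r_s(z)$ or all of the $l_s(z)$, and $T(z,\cdot)$ preserves interlacing. Let $z$ be uniform and independent of $(a_t,b_t)$, and put $a_{t+1}=T(z,a_t)$ and $b_{t+1}=T(z,b_t)$.

Given $f:\mathcal A_{t+1}\to\HH$, let $X_a=f(T(z,a))$. Define $g:\mathcal A_t\to\ell^2(\Omega_t)$ by
\[
g_s(a)=\big\|\EE[X_a\mid z_i,\ i\leq s]-\EE[X_a\mid z_i,\ i<s]\big\|_{L^2}.
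\]
Martingale differences are orthogonal, so $\|g(a)-g(b)\|^2\leq\EE\|X_a-X_b\|^2$. For $s>\max a$, the vector $X_a$ does not depend on $z_s$, so $g_s(a)=0$. If $z_{\min a}$ varies and all other coordinates are fixed, then $T(z,a)$ runs through a chain of length $M_{t+1}$. Hence
\[
\sum_{\min a\leq s\leq\max a}g_s(a)^2=\EE\Var(X_a\mid z_i,\ i<\min a)\geq\EE\Var(X_a\mid z_i,\ i\neq\min a)\geq V_{t+1}(f).
\]
Consider a chain $a^1<\dots<a^{M_t}$, and let $\bar g$ be the mean of $g$ on it. If $\min a^j\leq s\leq\max a^j$, then $g_s(a^i)=0$ for $i<j$, and so
\[
\sum_i(g_s(a^i)-\bar g_s)^2\geq(j-1)\bar g_s^2+(g_s(a^j)-\bar g_s)^2\geq(1-1/j)g_s(a^j)^2.
\]
These ranges of $s$ are disjoint for different $j$. Summing gives $V_t(g)\geq\theta_tV_{t+1}(f)$. Applying \eqref{eq:induction} to $g$ completes the induction.

Let $c_0^2=\prod_t\theta_t$, which is positive because $\theta_t>0$ and $\sum_t(1-\theta_t)<\infty$. Since $4V_t(f)\geq\min_{a<b}\|f(a)-f(b)\|^2$, the right side of \eqref{eq:induction} is at least $c_0^2$ times this minimum.

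The numbers $n_t=2(t+2)|\Omega_t|$ satisfy $n_0=8$ and $n_{t+1}=2(t+3)2^{n_t/2}\leq2^{n_t}$. Hence $|\Omega_t|\leq\tow(t+3)$. For $t=(\log^*m-4)_+$ we may therefore regard $\Omega_t$ as an ordered subset of $\{0,\dots,m\}$. Associate to $a\in\mathcal A_t$ the nondecreasing sequence
\[
x_j(a)=\big\lfloor k2^{-t}\,\#\{s\in a:s<j\}\big\rfloor,\qquad1\leq j\leq m.
\]
Interlacing multisets give sequences at distance at most $\lceil k/K(m)\rceil$. If $a<b$ and $j=\max a+1$, then $x_j(a)=k$ and $x_j(b)=0$. So the pair $x(a_t),x(b_t)$ has the required properties.
\end{proof}

For a vector $\xi$, let $\xi^{i,l}$ be the result of replacing its $i$th coordinate by $l$.

\begin{lemma}\label{lem:cube}
Let $s_1,\dots,s_N$ be positive integers. Suppose $f:\prod_i\{0,\dots,s_i\}\to\HH$ satisfies $\|f(\xi)-f(\xi')\|\leq b$ whenever $\|\xi-\xi'\|_\infty\leq1$. Let $R_i=(\EE\|f(\xi^{i,s_i})-f(\xi^{i,0})\|^2)^{1/2}$, where $\xi$ is uniform in $\prod_i\{0,\dots,s_i-1\}$. Then
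\[
\sum_i(R_i-2b)_+^2/s_i^2\leq2b^2.
\]
\end{lemma}

\begin{proof}
Let $u$ be uniform in $\{0,1\}^N$ and put $g_i(\xi)=\EE_u[(2u_i-1)f(\xi+u)]$. By Bessel's inequality, $\sum_i\|g_i(\xi)\|^2\leq\Var_uf(\xi+u)\leq b^2/2$. The telescoping sum
\[
2\sum_{l=0}^{s_i-1}g_i(\xi^{i,l})=\EE_u\big[f((\xi+u)^{i,s_i})-f((\xi+u)^{i,0})\big]
\]
is within $2b$ of $f(\xi^{i,s_i})-f(\xi^{i,0})$. Thus $R_i\leq2b+2s_i(\EE\|g_i(\xi)\|^2)^{1/2}$, and the result follows.
\end{proof}

\begin{proposition}\label{prop:segments}
Let $\delta>0$ and let $k_i,m_i$ be positive integers for $1\leq i\leq N$. Let $I_i$ be a vertical segment of length $k_i\delta$ above the diagonal, at distance at least $k_i\delta$ from the diagonal and from the other segments. Mark $k_i+1$ equally spaced sites on $I_i$, including its endpoints. Let $\mathcal X$ be the set of diagrams that consist of $m_i$ points on the sites of $I_i$ for each $i$. Suppose $f:\mathcal X\to\HH$ satisfies the following.
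\begin{enumerate}
\item $\|f(D)-f(E)\|\leq b$ if $E$ arises from $D$ by moving each point at most one site along its segment.
\item $\|f(D)-f(E)\|\geq a_i$ if $w_\infty(D,E)\geq k_i\delta$.
\end{enumerate}
Then
\[
\sum_{i=1}^N\frac{(c_0a_i-2b)_+^2}{\lceil k_i/K(m_i)\rceil^2}\leq2b^2.
\]
\end{proposition}

\begin{proof}
Describe the points on $I_i$ by a vector in $\{0,\dots,k_i\}^{m_i}$. Suppose two diagrams are described on $I_i$ by nondecreasing vectors $x',y'$ with $x_j'=0$ and $y_j'=k_i$. The first has at least $j$ points at the bottom of $I_i$. The second has fewer than $j$ points at distance less than $k_i\delta$ from there. So the diagrams are at distance at least $k_i\delta$.

Choose independent pairs $(x^i,y^i)$ by Lemma~\ref{lem:segment}. Join $x^i$ to $y^i$ by a path, depending only on this pair, with $s_i=\lceil k_i/K(m_i)\rceil$ steps of $\ell^\infty$ length at most $1$. The paths define a random map $\prod_i\{0,\dots,s_i\}\to\mathcal X$, and Lemma~\ref{lem:cube} applies to its composition with $f$. If we condition on $\xi$ and on all pairs except the $i$th, then Lemma~\ref{lem:segment} and the first paragraph give $\EE R_i^2\geq c_0^2a_i^2$. The triangle inequality in $L^2$ gives $\EE(R_i-2b)_+^2\geq(c_0a_i-2b)_+^2$. Now take expectations in Lemma~\ref{lem:cube}.
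\end{proof}

When $k_i=k$, $m_i=m$ and $a_i=a$ for all $i$, the conclusion implies
\begin{equation}\label{eq:equal}
a\lesssim b\Big(1+\frac{k}{\sqrt{N\omega(m)}}\Big).
\end{equation}

\begin{theorem}\label{thm:lower}
Let $D$ be a nonempty finite diagram and let $\eps>0$. Let $\mathcal N$ be the set of diagrams obtained by moving each point of $D$ a distance at most $3\eps$. Then every map $f:\mathcal N\to\HH$ satisfies
\[
\rho_-^f(\eps)\lesssim\rho_+^f\Big(\frac{\eps}{\sqrt{\dim_\eps(D)}}\Big).
\]
Moreover, $\rho(\mathcal N,\eps)\asymp\eps/\sqrt{\dim_\eps(D)}$, and $\varphi_\eps$ attains this order for every $D$.
\end{theorem}

\begin{proof}
Let $S=\dim_\eps(D)$. Sort the occupied squares into four classes by the parities of their indices $(i,j)$, and choose a class of total weight at least $S/4$. For each square in this class we have $j\geq i$, and we assign to it the segment $\{i\eps\}\times[(j+2)\eps,(j+3)\eps]$. These segments are at distance at least $\eps$ from each other and from the diagonal. Every point of a square is within $3\eps$ of every point of its segment.

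Let $D'$ consist of the points of $D$ in the other three classes, each moved up or to the left as follows. A point in the square $(i,j)$ goes to $(i'\eps,(j+1)\eps)$, where $i'\in\{i-1,i\}$ has the parity opposite to the first index of the chosen class. Each point moves at most $2\eps$, stays above the diagonal, and ends at distance at least $\eps$ from all the segments.

Let $k=\lceil\sqrt S\rceil$ and $\delta=\eps/k$. Form $\mathcal X$ as in Proposition~\ref{prop:segments}, where the multiplicities $m_l$ are the numbers of points in the chosen squares. Then $X\cup D'\in\mathcal N$ for $X\in\mathcal X$. A matching of $X\cup D'$ and $Y\cup D'$ of cost less than $\eps$ restricts to a matching of $X$ and $Y$. So the proposition applies to $X\mapsto f(X\cup D')$ with $a_l=\rho_-^f(\eps)$ and $b=\rho_+^f(\delta)$. Since $K(m_l)\leq k$,
\[
\sum_l\lceil k/K(m_l)\rceil^{-2}\geq\sum_l\frac{K(m_l)^2}{4k^2}\gtrsim1.
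\]
Hence $\rho_-^f(\eps)\lesssim\rho_+^f(\delta)$. This proves the first claim and the upper bound on $\rho(\mathcal N,\eps)$. Every $E\in\mathcal N$ has $\dim_\eps(E)\lesssim S$, so Theorem~\ref{thm:upper} gives the rest.
\end{proof}

\begin{remark}
If $(Y,d)$ has $q$-negative type for some $q>0$, then $(Y,d^{q/2})$ embeds isometrically into a Hilbert space. So the first inequality of Theorem~\ref{thm:lower} holds for maps into $Y$, with a constant depending on $q$. The same is true of \eqref{eq:equal} when $k^2\lesssim N\omega(m)$. In particular, targets such as $L^1$ do not allow a better order of separation.
\end{remark}

\section{Embeddability of diagrams arising from data}

In this section we estimate the effective dimension for the usual sources of diagrams and show that the estimates lead to optimal embeddings. Let $\mathcal L_d$ be the set of diagrams, in any degree, of functions $[0,1]^d\to\R$ that are $1$-Lipschitz for the $\ell^\infty$ norm.

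\begin{theorem}\label{thm:functions}
For $d\geq1$, the H\"older exponent of $\mathcal L_d$ is $(d+1)/(2d+1)$. More precisely, let $\gamma=(2d+1)/(d+1)$.
\begin{enumerate}
\item If $D,E\in\mathcal L_d$ and $w=w_\infty(D,E)>0$, then $w^\gamma/\log(2+1/w)\lesssim_d\|\Phi(D)-\Phi(E)\|\leq w$.
\item For all small $\eps$, every $f:\mathcal L_d\to\HH$ satisfies $\rho_-^f(\eps)\lesssim\rho_+^f(C_d\eps^\gamma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D\in\mathcal L_d$. Its points have height at most $1/2$, so $w\leq1/2$. Linear interpolation on a triangulation of mesh $t/2$ and Theorem~\ref{thm:stability} give $|D_{\geq t}|\lesssim_dt^{-d}$. The first coordinates of $D$ lie in an interval of length $1$. So the points of $D_{\geq w/2000}$ with heights in $[t,2t)$ meet $\lesssim t/w^2$ of the $w$-squares. By Lemma~\ref{lem:dim}(3), $\dim_w(D_{\geq w/2000})\lesssim_dw^{-2d/(d+1)}$, and Corollary~\ref{cor:Phi} gives (1).

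For (2), let $t=\eps^{2/(d+1)}\geq\eps$ and consider the boxes
\begin{equation}\label{eq:boxes}
[20lt,20lt+t]\times[20lt+3t,20lt+4t],\qquad l\in\Z,\quad1\leq l\leq1/(80t).
\end{equation}
Their points have heights in $[t,2t]$. Each box contains $\gtrsim(t/\eps)^2=t^{1-d}$ vertical segments of length $\eps$ at mutual distances at least $\eps$. In each box, keep $\gtrsim_dt^{1-d}$ of these segments and label them by distinct elements of $(40t\Z\cap(0,1/2])^{d-1}$. When $d=1$ we keep one segment per box. There are $N\gtrsim_dt^{-d}$ segments in all.

Choose one point $(x_i,y_i)$ on each segment. Let $c_i\in[0,1]^d$ have first coordinate $3y_i-x_i$, with its other coordinates given by the label. For a segment in box $l$, the cube of radius $3(y_i-x_i)\leq12t$ about $c_i$ has first coordinates in $[40lt-4t,40lt+24t]$. So these cubes are disjoint and lie in $[0,1]^d$. Define the $1$-Lipschitz function
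\[
F(z)=\min\Big\{z_1/2,\ \min_i\big(x_i+\|z-c_i\|_\infty\big)\Big\}.
\]
Its sublevel set at level $s$ is the union of the slab $\{z_1\leq2s\}$ and the cubes of radius $s-x_i$ about the $c_i$. The $i$th cube appears at $s=x_i>0$ and first touches the slab at $s=y_i$. It is contained in the slab once its radius reaches $3(y_i-x_i)$. Cubes not contained in the slab are therefore disjoint, and the diagram of $F$ in degree $0$ is $\{(x_i,y_i)\}_i$.

Thus $\mathcal L_d$ contains the set $\mathcal X$ of Proposition~\ref{prop:segments} with $m_i=1$. Apply \eqref{eq:equal} with $k=\lceil\sqrt N\rceil$ and $\delta=\eps/k\lesssim_d\eps^\gamma$ to obtain (2).

By (1), the H\"older exponent is at least $1/\gamma$. If $cw_\infty^a\leq\|f(D)-f(E)\|\leq Cw_\infty^b$, then (2) shows that $\eps^{a-\gamma b}$ is bounded as $\eps\to0$. Hence $b/a\leq1/\gamma$.
\end{proof}

Let $\mathcal C_d$ be the set of \v{C}ech diagrams, in any degree, of finite subsets of $[0,1]^d$. Distance functions are more regular than general Lipschitz functions, and this changes the exponent. To use the regularity we apply the smoothing of \citet{LL}, in a form closely related to the skin surfaces of \citet{Edelsbrunner}.

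\begin{lemma}\label{lem:cech}
A diagram in $\mathcal C_d$ has $\lesssim_dt^{-d/2}$ points $(x,y)$ with $y^2-x^2\geq t$.
\end{lemma}

\begin{proof}
All points satisfy $0\leq x<y\leq\sqrt d$, so we may assume $t\leq d$. Let $X\subset[0,1]^d$ be finite and let $\Sigma$ be the simplex of probability measures on $X$. Write $\bar\mu$ for the mean of $\mu\in\Sigma$ and $|\cdot|$ for the Euclidean norm. Put
\[
W(\mu)=\sum_{p\in X}\mu_p|p|^2-|\bar\mu|^2,\qquad F_j(z,\mu)=W(\mu)+j|z-\bar\mu|^2,\qquad g_j(z)=\min_\mu F_j(z,\mu),
\]
where $z\in\R^d$ for $j=1$ and $z\in[0,1]^d$ for $j=2$. Since $F_1(z,\mu)=\sum_p\mu_p|z-p|^2$, the function $g_1$ is the squared distance to $X$.

Each $F_j$ is convex in each variable separately. So the projections of $\{F_j\leq s\}$ onto $\{g_j\leq s\}$ and onto $\{W\leq s\}$ have nonempty convex fibers. All these sets are compact and semialgebraic, hence triangulable. By the Vietoris--Begle theorem \citep{Begle}, a continuous surjection of compact polyhedra with acyclic fibers induces an isomorphism in homology over a field. The projections commute with the inclusions of sublevel sets. Therefore $g_1$, $W$ and $g_2$ have the same diagrams, and these consist of the points $(x^2,y^2)$ for $(x,y)$ in the \v{C}ech diagrams of $X$.

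The function $g_2(z)-2|z|^2$ is a minimum of affine functions, so it is concave. The function
\[
g_2(z)+2|z|^2=\min_\mu\Big(\sum_p\mu_p|p|^2+|2z-\bar\mu|^2\Big)
\]
is a partial minimum of a jointly convex function, so it is convex. Hence $g_2$ is within $2h^2$ of its linear interpolant on a triangulation of Euclidean mesh $h$. Take $h=\sqrt t/3$. Then $2h^2<t/2$ and the triangulation can be chosen with $\lesssim_dt^{-d/2}$ simplices, so Theorem~\ref{thm:stability} gives the result.
\end{proof}

\begin{theorem}\label{thm:clouds}
For $d\geq2$, the H\"older exponent of $\mathcal C_d$ is $(d+2)/(2d+2)$. More precisely, let $\gamma=(2d+2)/(d+2)$.
\begin{enumerate}
\item If $D,E\in\mathcal C_d$ and $w=w_\infty(D,E)>0$, then $w^\gamma/\log^{3/2}(2+1/w)\lesssim_d\|\Phi(D)-\Phi(E)\|\leq w$.
\item For all small $\eps$, every $f:\mathcal C_d\to\HH$ satisfies $\rho_-^f(\eps)\lesssim\rho_+^f(C_d\eps^\gamma)$.
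\end{enumerate}
\end{theorem}

\begin{proof}
Let $D_t$ consist of the points of $D_{\geq w/2000}$ with $t\leq y^2-x^2<2t$. Those with $r\leq y<2r$ satisfy $w/1000\leq y-x\leq\min(2r,2t/r)$. If there are any, they meet $\lesssim(r/w)(t/rw)=t/w^2$ of the $w$-squares. Only $\lesssim_d\log(2+1/w)$ dyadic values of $r$ occur. Lemma~\ref{lem:cech} and Lemma~\ref{lem:dim}(3), with $s=d/2$, give
\[
\dim_w(D_{\geq w/2000})\lesssim_d\big(w^{-2}\log(2+1/w)\big)^{d/(d+2)}.
\]
Since $w\leq\sqrt d$, part (1) follows from Corollary~\ref{cor:Phi}.

For (2), let $r=\eps^{2/(d+2)}\geq\eps$. For $(x,y)\in[10r,11r]\times[13r,14r]$, consider the four vertices $(\pm x,\pm\sqrt{y^2-x^2},0,\dots,0)$ of a rectangle. We have $6r<\sqrt{y^2-x^2}<x$. So the boundary of the rectangle closes up in the \v{C}ech complex at radius $x$, and all remaining simplices enter at radius $y$. The diagram in degree $1$ is $\{(x,y)\}$.

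The box $[10r,11r]\times[13r,14r]$ contains $\gtrsim(r/\eps)^2=r^{-d}$ vertical segments of length $\eps$ at mutual distances at least $\eps$, and its points have height at least $r$. Keep $N\gtrsim_dr^{-d}$ of the segments and assign to them distinct centers in $(100r\Z\cap(0,1/2])^d$. Form $\mathcal X$ with $m_i=1$, $k=\lceil\sqrt N\rceil$ and $\delta=\eps/k$. For $D\in\mathcal X$, place the rectangle of each point at the center assigned to its segment. Let $\Gamma(D)\in\mathcal C_d$ be the degree $1$ diagram of the set of all vertices.

Balls around different rectangles are disjoint at radii below $36r$. So $\Gamma(D)$ consists of $D$ together with points whose first coordinate is at least $36r$. A matching of $\Gamma(D)$ and $\Gamma(E)$ of cost less than $\eps$ therefore restricts to a matching of $D$ and $E$. Hence $w_\infty(D,E)\geq\eps$ implies $w_\infty(\Gamma(D),\Gamma(E))\geq\eps$. Moving each point of $D$ by at most one site moves each vertex by at most $3\delta$, and so changes $\Gamma(D)$ by at most $3\delta$. Applying \eqref{eq:equal} to $f\circ\Gamma$ gives $\rho_-^f(\eps)\lesssim\rho_+^f(3\delta)$, and $\delta\lesssim_d\eps^\gamma$. The value of the exponent follows as in Theorem~\ref{thm:functions}.
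\end{proof}

Some loss in passing from $\varphi_\eps$ to $\Phi$ is unavoidable. For classes defined by counting points we can say exactly how much. For $s\geq1$, let $\mathcal G_s$ be the set of diagrams in $[0,1]^2$ with $|D_{\geq t}|\leq t^{-s}$ for all $t>0$.

\begin{proposition}\label{prop:dini}
Let $\gamma=(2s+1)/(s+1)$ and let $\eta:(0,1]\to[0,\infty)$ be nondecreasing. There is a Lipschitz map $f:\mathcal G_s\to\HH$ with $\|f(D)-f(E)\|\geq\eta(w_\infty(D,E))$ for all $D\neq E$ if and only if $\sum_{j\geq0}4^{j\gamma}\eta(2^{-j})^2<\infty$.
\end{proposition}

\begin{proof}
As in the proof of Theorem~\ref{thm:functions}(1), for $\eps\leq1$ the map $\varphi_\eps$ keeps $\eps$-separated elements of $\mathcal G_s$ at distance $\gtrsim_s\eps^\gamma$. If the series converges, take a suitable multiple of the orthogonal sum of the maps $2^{j\gamma}\eta(2^{-j})(\varphi_{2^{-j-1}}-\varphi_{2^{-j-1}}(\emptyset))$.

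Conversely, let $f$ be $\Lambda$-Lipschitz. Put $\eps_j=2^{-j}$ and $t_j=2\eps_j^{2/(s+1)}\geq2\eps_j$. Let $J$ be a finite set of sufficiently large integers in one residue class modulo $\lceil s+1\rceil$. Successive values of $t_j$, $j\in J$, then differ by a factor of at least $4$. For $j\in J$, place $N_j=\lfloor c_st_j^{-s}\rfloor$ vertical segments of length $\eps_j$, at mutual distances at least $\eps_j$, in the boxes \eqref{eq:boxes} with $t=t_j$. This is possible for small $c_s>0$. Their heights lie in $[t_j,2t_j]$, so they are at distance at least $\eps_j$ from the segments of the other scales. If $c_s$ is small, every diagram with one point on each segment belongs to $\mathcal G_s$.

Apply Proposition~\ref{prop:segments} with $b=\Lambda\delta$, divide by $\delta^2$, and let $\delta\to0$ through powers of $2$. This gives $\sum_{j\in J}N_j\eps_j^{-2}\eta(\eps_j)^2\lesssim\Lambda^2$. Since $N_j\eps_j^{-2}\gtrsim_s4^{j\gamma}$ and $J$ was arbitrary, the series converges.
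\end{proof}

Our last results assume only that the diagrams lie in a given window. Observe that if $3p\ell\leq L$, then the $p^2$ segments
\begin{equation}\label{eq:window}
\{i\ell\}\times[L-(2j+1)\ell,\ L-2j\ell],\qquad0\leq i,j<p,
\end{equation}
lie in $[0,L]^2$ and are at distance at least $\ell$ from each other and from the diagonal.

\begin{corollary}\label{cor:window}
Let $\mathcal W_n$ be the set of diagrams in $[0,1]^2$ with at most $n$ points. Uniformly in $n\geq1$ and $0<\eps\leq1/3$,
\[
\rho(\mathcal W_n,\eps)\asymp
\begin{cases}
\eps/\sqrt n&\text{if }n\leq\eps^{-2},\\
\eps^2\,2^{-\log^*(n\eps^2)}&\text{if }n\geq\eps^{-2}.
\end{cases}
\]
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:dim}(2). For the upper bound, use $N=\min(n,p^2)$ of the segments \eqref{eq:window}, with $L=1$, $\ell=\eps$ and $p=\lfloor1/(3\eps)\rfloor$. Apply \eqref{eq:equal} with $m=\lfloor n/N\rfloor$ and $k=\lceil\sqrt{N\omega(m)}\rceil$. This gives $\rho(\mathcal W_n,\eps)\lesssim\eps/\sqrt{N\omega(m)}$, which has the stated order by \eqref{eq:omega}.
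\end{proof}

\begin{remark}\label{rem:half}
Suppose a set of diagrams in $[0,1]^2$ satisfies $|D_{\geq t}|\leq n(t)$, where $\log^*n(t)=o(\log(1/t))$ as $t\to0$. By Lemma~\ref{lem:dim}(2) and Corollary~\ref{cor:Phi}, the inverse of $\Phi$ on this set is H\"older continuous with every exponent below $1/2$. This covers the Vietoris--Rips diagrams of finite subsets of any space of diameter at most $1$ whose covering numbers are bounded by a fixed tower of exponentials in $1/t$. Indeed, a net with $k$ points spans at most $2^k$ simplices, and these diagrams are stable \citep{CSO}.
\end{remark}

Let $\Dgm(n,L)$ be the set of diagrams with at most $n$ points and with coordinates in $\{0,\dots,L\}$. By the construction of \citet[Lemma 23]{BW}, each of them comes from a finite simplicial complex filtered by $\{0,\dots,L\}$.

\begin{theorem}\label{thm:grid}
For all integers $n\geq L\geq1$,
\[
c_2(\Dgm(n,L))\asymp\min\Big\{L,\ \sqrt{2^{\log^*(n/L)}L}\Big\}.
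\]
\end{theorem}

\begin{proof}
Put $T=2^{\log^*(n/L)}$ and $M=\min(L,\sqrt{LT})$. Nonzero distances in $\Dgm(n,L)$ lie in $[1/2,L/2]$. Send the diagrams to the vertices of a regular simplex with edge length $M$. This map is $2M$-Lipschitz and decreases no distance that is at most $M$. This proves the upper bound if $M=L$.

Otherwise, consider the scales $\eps_j=2^jM\leq L$ with $j\geq0$. The window meets at most $N_j=4(L/\eps_j)^2=4^{1-j}L/T$ of the $\eps_j$-squares. By \eqref{eq:omega} we have $T\leq4n/L$, so $n/N_j\leq4^j(n/L)^2$ and $\omega(\lceil n/N_j\rceil)\lesssim2^jT^2$. Lemma~\ref{lem:dim}(2) now gives
\[
1+\dim_{\eps_j}(D)\lesssim2^jT^2N_j\lesssim2^{-j}M^2.
\]
So $2^{-j/2}M\varphi_{\eps_j}$ keeps $\eps_j$-separated diagrams at distance $\gtrsim\eps_j$. The orthogonal sum of these maps and the simplex map has Lipschitz constant $\lesssim M$, and it contracts distances by at most a universal factor.

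For the lower bound we may assume $M\geq6$. Use the segments \eqref{eq:window} with $\delta=1$, $\ell=k=\lfloor M/6\rfloor$ and $p=\lfloor2L/M\rfloor$. Since $p^2\geq L/T$, we may keep $N=\lceil L/T\rceil\leq L$ of them and put $m=\lfloor n/L\rfloor$ points on each. Then $\mathcal X\subseteq\Dgm(n,L)$ and $N\omega(m)\gtrsim LT\geq k^2$. By \eqref{eq:equal}, every map $f$ satisfies $\rho_-^f(k)\lesssim\rho_+^f(1)$. Hence the distortion is $\gtrsim k\asymp M$.
\end{proof}

In particular, the distortion has order $\sqrt L$ throughout the range $L\leq n\leq2^{65536}L$, although its order is $L$ when the number of points is unrestricted.

\end{document}
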